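# A Short Convergence Proof for Orthogonal Series Identification of Wiener Systems

Claude

*Autonomous unpublished manuscript*

*Abstract—* **A short proof is given of Greblicki's consistency theorems for the trigonometric, Legendre, and Hermite series estimates of the nonlinearity in a Wiener system. As in the original, the linear part is stable, the input and noise are white and Gaussian, the characteristic is strictly monotone with a bounded derivative, and the output has a density. The estimates converge in probability to a multiple of the inverse characteristic at those points of the orthogonality interval where the inverse is twice differentiable. For $n$ observations and truncation point $N\to\infty$, it suffices that $N/n\to0$, or $N^{1/2}/n\to0$ in the Hermite case. The Legendre estimate also needs an integrability condition at $\pm1$. The original statement omits this condition, and is shown to be false without it.**

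## I. Introduction

A Wiener system is a linear dynamic element followed by a memoryless nonlinearity. For a Gaussian input, the inverse of the nonlinearity is proportional to a regression of the input on the output. Greblicki estimated this regression with kernels [5], [7] and with orthogonal series [6]. A book-length account of the field is Greblicki and Pawlak [8]. Zhao and Chen [14] simplified the analysis of different, recursive, estimates by Markov chain methods.

Our subject is the main result of [6], the pointwise consistency stated there as Theorems 1–3. We know of no earlier simplification of its proof. That proof bounds the variance by a covariance inequality involving the derivative of the kernel of the series. Uniform bounds on each kernel and its derivative are then derived from Darboux's formula, an asymptotic formula for the Hermite kernel, and global estimates of Hermite functions. For the bias, three convergence theorems are quoted, those of Dini, Hobson, and Szegö.

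We use none of these. The variance is bounded by applying Bessel's inequality to independent copies of one observation, so no kernel is differentiated. The bias is handled by a division by $x-y$, which reduces it to Bessel's inequality or the Riemann–Lebesgue lemma. The only other tools are textbook identities for the classical polynomials and two standard bounds on Legendre polynomials. One lemma serves all three series, and bounded nonlinearities need no separate treatment. The restrictions on $N$ also become weaker:

| Series | Required in [6] | Required here |
|---|---|---|
| Trigonometric | $N^3/n\to0$ | $N/n\to0$ |
| Legendre | $N^{9/2}/n\to0$, or $N^3/n\to0$ in a special case | $N/n\to0$ |
| Hermite | $N^{5/3}/n\to0$, or $N^{3/2}/n\to0$ in a special case | $N^{1/2}/n\to0$ |

(The limit $\infty$ in [6, (4.1)] is a misprint for $0$, as the proof there shows.)

Two points about the hypotheses need stating. First, [6] takes the existence of an output density for granted and uses it throughout. It does not follow from the other hypotheses, so we list it. Second, the first part of [6, Theorem 2] omits the endpoint condition of Hobson's theorem, on which its proof relies. We restore that condition. Counterexamples show that the trigonometric theorem fails without the density and the Legendre theorem without the endpoint condition.

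The ideas have known sources. Our correlation bound is, up to a factor $\sqrt2$, the inequality of Gebelein [4] in the vector form of Kolmogorov and Rozanov [9]. Variance bounds of the resulting type are standard for Gaussian sequences, see Arcones [1]. Nourdin *et al.* [10] use the inequality, as we do, to avoid smoothness assumptions, and give its usual proof by multivariate Hermite expansions. We derive the bound instead from the simplest case, one summand against the whole sum, of the inequality of Dembo *et al.* [3]. The division by $x-y$ is modeled on Chernoff's proof [2] for Fourier series. Its use with the Christoffel–Darboux formula is classical, cf. Shohat [12]. Our contribution is to combine these devices into a short, self-contained consistency proof, and to give the counterexamples.

## II. The Identification Problem

The system, in its stationary regime, is

$$X_{n+1}=AX_n+bU_n,\qquad V_n=c^TX_n+Z_n,\qquad Y_n=m(V_n),$$

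where $\{U_n\}$ and $\{Z_n\}$ are independent zero-mean white Gaussian sequences. Only the pairs $(U_i,Y_i)$ are observed. We assume that

$$\text{the eigenvalues of }A\text{ have modulus less than one},\tag{2.1}$$

$$m\text{ is strictly monotone and differentiable, with }|m'|\le\alpha,\tag{2.2}$$

$$Y_1\text{ has a probability density }f.\tag{2.3}$$

For nondegenerate $V_1$, condition (2.3) holds if $m'\ne0$ almost everywhere. This is implicit in [6, (2.7)], which divides by $m'$.

Let $M$ be the open interval $m(\mathbb R)$. Write $\sigma_U^2$ and $\sigma_V^2$ for the variances of $U_0$ and $V_1$, and put $\lambda=c^Tb\,\sigma_U^2/\sigma_V^2$. The Gaussian variable $U_0-\lambda V_1$ is uncorrelated with $V_1$, hence independent of it. Thus, for $x\in M$,

$$E\{U_0\,|\,Y_1=x\}=\lambda m^{-1}(x),\qquad E\{U_0^2\,|\,Y_1=x\}\le[\lambda m^{-1}(x)]^2+\sigma_U^2.\tag{2.4}$$

We take $f=f_V(m^{-1})\,|(m^{-1})'|$ at the points of $M$ where the derivative exists, $f_V$ being the density of $V_1$, and put $g=\lambda m^{-1}f$ there. Elsewhere $f=g=0$.

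Call $y\in M$ *regular* if $(m^{-1})''(y)$ exists. Near such a point $(m^{-1})'$ exists, has constant sign, and is nonzero by the chain rule. Hence $f$ and $g$ are differentiable at $y$, and $f(y)>0$.

## III. The Algorithm

Let $\{\varphi_k\}$ be the trigonometric, Legendre, or Hermite system, orthonormal on $D=(-\pi,\pi)$, $(-1,1)$, or $\mathbb R$, respectively. In each case $\varphi_0$ is smooth and positive. Fix $y\in D$ and define

$$K_N(x)=\sum_{k=0}^N\varphi_k^*(x)\varphi_k(y),\qquad L_N(x)=(x-y)K_N(x)$$

for $x\in D$, with $K_N=L_N=0$ outside $D$. In the trigonometric case the sum runs over $|k|\le N$. The kernel $K_N$ is real, and orthonormality gives

$$\int_D K_N\varphi_0=\varphi_0(y),\qquad \int_D K_N^2=K_N(y).\tag{3.1}$$

The estimate of $\lambda m^{-1}(y)$ proposed in [6] is $\mu_n(y)=g_n/f_n$, where

$$g_n=\frac1n\sum_{i=1}^nU_{i-1}K_N(Y_i),\qquad f_n=\frac1n\sum_{i=1}^nK_N(Y_i).$$

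Its value for $f_n=0$ is immaterial. Throughout, $N=N(n)\to\infty$. We want to prove that

$$\mu_n(y)\to\lambda m^{-1}(y)\quad\text{in probability as }n\to\infty.\tag{3.2}$$

Dependence between observations enters only through Lemma A1 in Appendix A. It says that the variance of such an average is at most $C/n$ times the second moment of one term.

**Lemma 1:** Let (2.1)–(2.3) hold and let $y\in D\cap M$ be regular. Let $w$ be positive and continuous on $D$, with $\int_D(f+|g|+\varphi_0)w<\infty$. Suppose that

(a) $\int_D L_Nq\to0$ as $N\to\infty$ whenever $\int_D|q|w<\infty$;

(b) $d_N/n\to0$, where $d_N=K_N(y)+E\{(1+U_0^2)L_N^2(Y_1)\}$.

Then (3.2) holds.

*Proof:* By (2.4), $Ef_n=\int_D K_Nf$ and $Eg_n=\int_D K_Ng$. For $\psi=f$ or $\psi=g$, define $q$ by

$$\psi(x)=\frac{\psi(y)}{\varphi_0(y)}\,\varphi_0(x)+(x-y)q(x).$$

Since $\psi$ is differentiable at $y$, the function $q$ is bounded near $y$. Away from $y$ it is bounded by a multiple of $|\psi|+\varphi_0$. So $\int_D|q|w<\infty$, and (3.1) and (a) give

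$$\int_D K_N\psi=\psi(y)+\int_D L_Nq\to\psi(y).\tag{3.3}$$

Next, by (2.4), $E\{1+U_0^2\,|\,Y_1=x\}f(x)$ is at most some $B$ on some interval $|x-y|<\delta$. Outside that interval $|K_N|\le|L_N|/\delta$. Lemma A1 and (3.1) therefore give

$$
\begin{aligned}
\operatorname{var}f_n+\operatorname{var}g_n&\le\frac Cn\,E\{(1+U_0^2)K_N^2(Y_1)\}\\
&\le\frac Cn\Big[BK_N(y)+\delta^{-2}E\{(1+U_0^2)L_N^2(Y_1)\}\Big]=O(d_N/n).
\end{aligned}\tag{3.4}
$$

Hence $g_n\to g(y)$ and $f_n\to f(y)>0$ in mean square, and (3.2) follows. ∎

## IV. The Trigonometric Series Algorithm

Here $\varphi_k(x)=(2\pi)^{-1/2}e^{ikx}$.

**Theorem 1:** Let (2.1)–(2.3) hold, and let $N\to\infty$ and $N/n\to0$. Then the trigonometric estimate satisfies (3.2) at every regular $y\in(-\pi,\pi)\cap M$.

*Proof:* Apply Lemma 1 with $w=1$. On $D$,

$$L_N(x)=\frac{x-y}{2\pi\sin[(x-y)/2]}\,\sin[(N+\tfrac12)(x-y)].$$

The fraction is bounded, because $|x-y|\le\pi+|y|<2\pi$. So (a) is the Riemann–Lebesgue lemma, and $d_N=(2N+1)/2\pi+O(1)$ gives (b). ∎

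## V. The Legendre Series Algorithm

Here $\varphi_k=p_k=(k+\frac12)^{1/2}P_k$, where $P_k$ is the Legendre polynomial. We use the Christoffel–Darboux formula [13, §3.2],

$$L_N(x)=\gamma_N\,[\,p_{N+1}(x)p_N(y)-p_N(x)p_{N+1}(y)\,],\qquad 0<\gamma_N<1,\tag{5.1}$$

in which $\gamma_N=(N+1)[(2N+1)(2N+3)]^{-1/2}$. We also use the bounds [13, §§7.21, 7.3]

$$|P_k(x)|\le1,\qquad |P_k(x)|\le(2/\pi k)^{1/2}(1-x^2)^{-1/4}\qquad(k\ge1,\ |x|<1).\tag{5.2}$$

**Theorem 2:** Let (2.1)–(2.3) hold, let $N\to\infty$ and $N/n\to0$, and let

$$\int_{-1}^1\big(f(x)+|g(x)|\big)(1-x^2)^{-1/4}dx<\infty.\tag{5.3}$$

Then the Legendre estimate satisfies (3.2) at every regular $y\in(-1,1)\cap M$.

Condition (5.3) is automatic when the closure of $M$ contains neither $1$ nor $-1$. This covers the second part of [6, Theorem 2]. An endpoint $x_0=\pm1$ is also harmless if $x_0=m(v)$ with $m'(v)\neq0$, since then $m^{-1}$ is bounded near $x_0$ and $P\{|Y_1-x_0|<t\}=O(t)$. So (5.3) is a restriction only when $1$ or $-1$ is an end of $M$ or a critical value of $m$. Example B2 shows that it cannot be omitted.

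*Proof of Theorem 2:* Apply Lemma 1 with $w(x)=(1-x^2)^{-1/4}$. By (5.2), $|p_k|\le w$ for all $k\ge0$. Let $\int_D|q|w<\infty$. The part of $q$ on which $|q|\le t$ is square integrable, so its coefficients tend to zero by Bessel's inequality. Hence

$$\limsup_{k\to\infty}\Big|\int_Dqp_k\Big|\le\int_{\{|q|>t\}}|q|w,$$

and the right side tends to zero as $t\to\infty$. Since $|p_k(y)|\le w(y)$, (5.1) gives (a). Moreover, $K_N(y)\le(N+1)w^2(y)$ and $|L_N|\le2w(y)(N+\frac32)^{1/2}$. Thus $d_N=O(N)$, which gives (b). ∎

## VI. The Hermite Series Algorithm

Here $\varphi_k(x)=h_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$. The sign of the Hermite polynomial $H_k$ does not affect the estimate, and we take its leading coefficient positive. The function $h_k$ has the parity of $k$, and [13, §5.5]

$$h_k''+(2k+1)h_k=x^2h_k,\qquad h_{2l}^2(0)=\frac1{4^l\sqrt\pi}\binom{2l}l,\qquad h_k'(0)=\sqrt{2k}\,h_{k-1}(0).\tag{6.1}$$

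For $N\ge1$, the Christoffel–Darboux formula again has the form (5.1), with $p_k$ replaced by $\tilde h_k=k^{1/4}h_k$ and with $\gamma_N=2^{-1/2}(1+1/N)^{1/4}$.

**Theorem 3:** Let (2.1)–(2.3) hold, and let $N\to\infty$ and $N^{1/2}/n\to0$. Then the Hermite estimate satisfies (3.2) at every regular $y\in M$.

*Proof:* Apply Lemma 1 with $w(x)=1+|x|^{5/2}$. Since $|Y_1|\le|m(0)|+\alpha|V_1|$, we have $E\{(1+U_0^2)w^2(Y_1)\}<\infty$. In particular, $w$ has the integrability required in the lemma.

Put $\omega=(2k+1)^{1/2}$. Variation of constants in (6.1), as in the Liouville–Stekloff method [13, §8.65], gives

$$h_k(x)=\beta_k\cos(\omega x-k\pi/2)+\frac1\omega\int_0^xt^2h_k(t)\sin[\omega(x-t)]\,dt.$$

Here $|\beta_k|$ is $|h_k(0)|$ for even $k$ and $|h_k'(0)|/\omega$ for odd $k$. So $\beta_k=O(k^{-1/4})$, by (6.1) and Stirling's formula. As $\int h_k^2=1$, the Cauchy–Schwarz inequality bounds the integral by $|x|^{5/2}$.

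Thus $\tilde h_k$ is a sinusoid of bounded amplitude and frequency $\omega$, plus a remainder bounded by $k^{-1/4}w$. It follows that $|\tilde h_k|\le C'w$ for a constant $C'$. By the Riemann–Lebesgue lemma, it also follows that $\int q\tilde h_k\to0$ whenever $\int|q|w<\infty$. The Christoffel–Darboux formula now gives (a), and shows that $|L_N|$ is at most a constant times $w$. Therefore $d_N=\sum_{k\le N}h_k^2(y)+O(1)=O(N^{1/2})$, which gives (b). ∎

## VII. Final Remarks and Conclusion

All three theorems come from the two displays (3.3) and (3.4). The bound on $m'$, on which the covariance estimate of [6] rests, was used only to provide moments of $Y_1$ in Theorem 3.

The modified estimate of [6] replaces $\mu_n(y)$ by zero when $y$ is outside the range of $Y_1,\dots,Y_n$. For $y\notin M$ it is always zero. For $y\in M$, Lemma A1 shows that the fraction of outputs below $y$ tends in probability to $P\{Y_1<y\}\in(0,1)$. The modified estimate then equals $\mu_n(y)$ with probability tending to one, and so inherits Theorems 1–3.

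We have not reexamined the bias rates that [6] obtains under additional smoothness. Any such rate can be combined with (3.4). For instance, if $f_n$ and $g_n$ in Theorem 1 have bias $O(N^{-3/2})$, the choice $N\sim n^{1/4}$ gives an error of order $n^{-3/8}$ in probability. The same bias leads to $n^{-1/4}$ in [6].

## Appendix A

**Lemma A1:** Under (2.1) there is a constant $C$ such that, for every $n$ and every real Borel function $F$ with $EF^2(U_0,V_1)<\infty$,

$$\operatorname{var}\Big[\frac1n\sum_{i=1}^nF(U_{i-1},V_i)\Big]\le\frac Cn\operatorname{var}F(U_0,V_1).$$

*Proof:* Let $\xi$ and $\eta$ be jointly Gaussian vectors, each with law $\mathcal N(0,I)$, and let $\Gamma=E\eta\xi^T$. Its operator norm satisfies $\|\Gamma\|\le1$. We first show that $EG(\xi)=0$ and $EG^2(\xi)=1$ imply

$$|E\{G(\xi)G(\eta)\}|\le\sqrt2\,\|\Gamma\|.\tag{A.1}$$

For $\Gamma=0$ this follows from independence. Otherwise let $k=\lfloor\|\Gamma\|^{-2}\rfloor\ge\frac12\|\Gamma\|^{-2}$. Take independent vectors $\xi_1,\dots,\xi_k\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal N(0,I-k\Gamma\Gamma^T)$, and set

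$$\eta'=\Gamma(\xi_1+\dots+\xi_k)+\zeta.$$

Each pair $(\xi_l,\eta')$ has the covariance, and hence the law, of $(\xi,\eta)$. The variables $G(\xi_l)$ are orthonormal, so Bessel's inequality gives

$$k\,[E\{G(\xi)G(\eta)\}]^2=\sum_{l=1}^k[E\{G(\xi_l)G(\eta')\}]^2\le EG^2(\eta')=1.$$

This proves (A.1).

Now write $(U_{i-1},V_i)^T=Q\theta_i$, where $Q$ is a fixed matrix of full column rank and $\theta_i\sim\mathcal N(0,I)$. For $j\ge1$, the state equation shows that $(U_j,V_{j+1})$ equals $(0,c^TA^jX_1)$ plus a vector independent of $(U_0,V_1)$. Hence $\Gamma_j=E\theta_{j+1}\theta_1^T$ has norm $O(\|A^j\|)$, which is summable by (2.1). We may suppose that $F(U_0,V_1)$ has mean zero and variance one. Expanding the variance of the sum and applying (A.1) to $G(\theta)=F(Q\theta)$ gives the lemma with $C=1+2\sqrt2\sum_{j\ge1}\|\Gamma_j\|$. ∎

## Appendix B

The two examples below are not part of the proof. They explain why (2.3) and (5.3) appear in the statements.

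In both, (2.1) and (2.2) hold, $\lambda\ne0$, $\sigma_V=1$, and $y=0$ is regular. We write $V,Y$ for $V_1,Y_1$. The sequence $N(n)$ tends to infinity through the indicated integers so slowly that $N^{9/2}/n\to0$, as [6] allows. Since $\sup|K_N|=O(N^2)$, Lemma A1 shows that $f_n$ and $g_n$ have variances tending to zero. It remains to examine their means, $EK_N(Y)$ and $\lambda E\{VK_N(Y)\}$.

**Example B1 (Theorem 1 fails without (2.3)):** Let $S$ be the set of numbers $\pi/2+2\pi\sum_{j\ge4}\epsilon_j/j!$ with $\epsilon_j\in\{0,1\}$. It is a compact null subset of $(1,2)$. For independent fair digits $\epsilon_j$, such a number has a continuous distribution function $\Theta$.

Choose continuous functions $\rho_j\ge0$, equal to one on $S$, with $\int\rho_j\le2^{-j}$ and with supports in $(1,2)$ shrinking to $S$. Put $\rho=1+\sum_j\rho_j$ and

$$m^{-1}(x)=\Theta(x)+\int_0^x\rho(t)\,dt.$$

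This function has derivative $\rho(x)\ge1$ off $S$ and $+\infty$ on $S$. Hence $m$ is strictly increasing and differentiable, with $0\le m'\le1$, and $m(v)=v$ near zero. The set $m^{-1}(S)\subset(0,\infty)$ has Lebesgue measure one.

Let $N$ run through the factorials $k!$, $k\ge4$. For $x\in S$, the number $Nx/2\pi$ is within $1/k$ of an integer, so $K_N\to1/2\pi$ uniformly on $S$. Off $S$, the law of $Y$ has a density, equal to $f_V$ near zero, and the argument for (3.3) applies to that part. Therefore

$$Ef_n\to f_V(0)+\frac{P\{Y\in S\}}{2\pi},\qquad Eg_n\to\frac{\lambda\,E\{V;\,Y\in S\}}{2\pi}\ne0.$$

So $\mu_n(0)$ has a nonzero limit in probability, although $\lambda m^{-1}(0)=0$. ∎

**Example B2 (Theorem 2 fails without (5.3)):** Legendre series of integrable functions are known to be able to diverge, see Pollard [11]. We show that the ratio $\mu_n$ can diverge too. Take

$$m(v)=1-\tfrac32\exp(-e^v).$$

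This function is smooth, $0<m'<1$, and $M=(-\frac12,1)$, so (2.3) holds. Let $N$ be even. By (5.1), $K_N(x)=\kappa_NP_{N+1}(x)/x$ with $\kappa_N=(N+1)P_N(0)/2$. Since $|P_N(0)|=2^{-N}\binom N{N/2}$, the number $|\kappa_N|$ has exact order $N^{1/2}$.

Put $t=\log\log N^2$, $\delta=t^{-2}$, and $\tau=P\{V>t\}\sim f_V(t)/t$. Then $|\kappa_N|\tau\to\infty$ and

$$N^2(1-Y)=\tfrac32\exp(e^t-e^V).$$

For large $N$, split both means over four events.

1. The event $Y\le\frac12$ contributes $O(1)$, by the argument for (3.3) applied to $f$ and $g$ cut off at $\frac12$.
2. On $Y>\frac12$, $V\le t-\delta$, (5.2) gives $|P_{N+1}(Y)|\le[N^2(1-Y)]^{-1/4}\le\exp(-\delta e^t/8)=o(\tau)$.
3. The event $|V-t|<\delta$ has probability $O(\delta t\tau)=o(\tau)$, and $|P_{N+1}(Y)/Y|\le2$ on it.
4. On $V\ge t+\delta$, we have $N^2(1-Y)\le\frac32\exp(-\delta e^t)\to0$. Now $P_k(1)=1$, and $|P_k'|\le k^2$ on $[-1,1]$ by Markov's inequality for polynomials. So $P_{N+1}(Y)/Y\to1$ uniformly on this event.

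The last event has probability asymptotic to $\tau$, and $E\{V;\,V\ge t+\delta\}=f_V(t+\delta)\sim t\tau$. Adding the contributions, we get

$$Ef_n\sim\kappa_N\tau,\qquad Eg_n\sim\lambda t\,\kappa_N\tau.$$

Hence $\mu_n(0)/t\to\lambda$, and $|\mu_n(0)|\to\infty$ in probability. The first part of [6, Theorem 2] is therefore false as printed. ∎
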